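# Multitarget State and Sensor Bias Estimation Beyond the Ghost Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—The estimation of target states and constant sensor biases is studied when the data association is unknown. Targets and false alarms are Poisson with known intensities. For one scan of a multistatic system in general position, with small biases and false alarms proportional to the number of targets, we determine the minimax bias error up to an arbitrarily small power of the noise level. Two thresholds appear as the number of targets grows. At the first, ghosts make association impossible. Registration to better than the noise level remains possible up to the second, which is strictly larger. For range-only sensors the error exponent then jumps, an effect that the Cramér–Rao bound misses. We also treat general multisensor, multiscan models in which ghosts outnumber true tuples, as measured by a ratio $\Lambda$, and a fixed fraction of the measurements are false alarms. For sums over targets, a polynomial of degree $D$ in the unlabeled measurements matches the Bayes error up to $O(\Lambda^{-D})$ times the prior variance, and a suitable degree gives $\exp(-\Omega(\Lambda^{1/3}))$. When each target gives boundedly many measurements, we obtain the Fisher information matrix in closed form, with a relative error that vanishes as $\Lambda$ grows.

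## I. INTRODUCTION

Fusing several sensors pays off only after their biases have been removed. When the origin of every measurement is known, the problem is well understood [1], [2]. Yi, Wan and Li [1] showed that, for constant biases, the augmented state Kalman filter splits exactly into one branch per target. The bias information is a sum over the branches, so every additional target helps. They leave joint state estimation, registration and association as future work.

Known association is a strong assumption in their application, multistatic radar. One bistatic range does not locate a target, and unrelated measurements intersect in ghosts. Association needs the biases, while registration appears to need the association.

Joint association and bias estimation has been posed as a combinatorial search [3]. The information lost through uncertain origin was computed for one target in clutter in [4]. For many targets, Houssineau, Singh and Jasra [5] proved that information is lost and quantified the loss in special cases. These works do not give the best achievable accuracy in a scene dominated by ghosts.

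The closest statistical work concerns broken samples, in which two files are observed without their pairing [6]–[8]. There the likelihood ratio is analyzed against independent files, and quadratic statistics give asymptotically optimal tests. Multistatic ghosts involve at least three files, and the joint law concentrates on a surface as the noise decreases. We therefore need bounds that are uniform in the geometry.

Our objective is to find what can be estimated without known association, and by what means. We prove three results for Poisson models with known intensities.

1. When ghosts dominate in the sense of (1) below, polynomial statistics approximate the Bayes estimate of any sum over targets to all orders (Theorem 1).
2. If, in addition, each target gives boundedly many measurements, the Fisher information has a closed form up to a small relative error. An explicit polynomial nearly attains it locally (Theorem 2).
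3. For one scan of a multistatic system in general position, we find the minimax error exponent over a fixed small ball of biases, except at one critical point (Theorem 3). More targets can make registration polynomially worse.

Symmetric polynomials were used to avoid association by Kamen [9]. Our main tool is the Fock space identity of Last and Penrose [10], and our polynomials are of Appell type [11]. Expanding a statistic in the hidden independent variables is an idea from low-degree estimation [12], although the bounds here apply to all estimators.

Section II gives the model and Section III the estimators. Section IV compares them with the optimal estimator. Section V treats multistatic systems, and Section VI concludes.

## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $\xi$ | a source, i.e. a target trajectory with its measurements, or a false alarm |
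| $X$, $Y$ | all sources; all measurements without their origins |
| $\lambda\mu$, $\lambda\nu$ | intensities of the sources and of the false alarms |
| $b$ | sensor bias vector |
| $\Delta_zF$ | $F(Y+\delta_z)-F(Y)$ |
| $\Delta_\xi F$ | change of $F$ when all measurements of $\xi$ are added |
| $\Delta^j$ | $j$-fold iterated difference |

Norms of random variables are $L^2$ norms unless indicated.

### B. System Model

A measurement $z$ records a sensor, a scan and a value. Each source $\xi$ carries a finite list of $|\xi|$ measurements. The sources form a Poisson process $X$ with intensity $\lambda\mu$, where $\int(1+|\xi|)^n\,d\mu<\infty$ for all $n$. False alarms are sources with one measurement. Only the superposition $Y$ of all lists is observed. The motion and measurement models need not be linear or Gaussian.

Let $(A_jg)(\xi)$ be the sum of $g$ over all ordered $j$-tuples of distinct entries of the list of $\xi$. We assume that, for all measurable $g$,

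$$\|A_1g\|_\mu^2\le\kappa\|g\|_\nu^2,\qquad \|A_jg\|_\mu^2\le j!\,\gamma^{j-1}\|g\|_{\nu^j}^2\quad(j\ge2).\tag{1}$$

We call $\Lambda=\lambda/\gamma$ the *ghost ratio*.

To interpret (1), define the tuple densities $\varphi_j$ by $\int A_jg\,d\mu=\int g\varphi_j\,d\nu^j$. If $|\xi|\le m$, the Cauchy–Schwarz inequality gives

$$\|A_jg\|_\mu^2\le j!\binom mj\,(\sup\varphi_j)\,\|g\|^2_{\nu^j}.\tag{2}$$

Thus $\kappa$ is bounded when false alarms make up a fixed fraction of the measurements everywhere. Up to constants depending on $m$, the second condition holds when $j$-tuples of false alarms are $\Lambda^{j-1}$ times as dense as true $j$-tuples.

Put $\Gamma=A_1^*A_1$ on $L^2(\nu)$, so that $\lambda\Gamma$ is the covariance operator of the measurement counts. Then $I\preceq\Gamma\preceq\kappa I$. Let $\mathcal H_j$ be the space of symmetric functions in $L^2(\nu^j)$ with the norm $\|g\|=\|A_1^{\otimes j}g\|_{\mu^j}$. It satisfies

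$$\|g\|_{\nu^j}\le\|g\|\le\kappa^{j/2}\|g\|_{\nu^j}.\tag{3}$$

### C. Optimal Estimator

Fix a nominal bias $b$. For $f\in L^2(\mu)$ let

$$S=\sum_{\xi\in X}f(\xi)-\lambda\int f\,d\mu,\qquad \operatorname{Var}S=\lambda\|f\|_\mu^2.\tag{4}$$

An example is the centered number of targets in a region at the last scan. Its Bayes estimate $E[S|Y]$ is a sum over all association hypotheses.

Registration leads to the same object. Assume that the law of $X$ is differentiable in quadratic mean in $b$. Its score vector $L$ has the form (4), with $f$ equal to the single-source score $\ell$. The score of $Y$ is $E[L|Y]$ [13]. Hence the Fisher information is $J=\operatorname{Cov}E[L|Y]$, and $J^{-1}$ is the Cramér–Rao lower bound (CRLB).

## III. PROPOSED ASSOCIATION-FREE ESTIMATION

### A. Algorithm Description

Let $\mathcal P_D$ be the $L^2$ closure of the statistics

$$h_0+\sum_{j=1}^D\ \sum_{z_1,\dots,z_j\in Y\ \text{distinct}}h_j(z_1,\dots,z_j)$$

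with bounded kernels. Let $\Pi_D$ be the orthogonal projection onto $\mathcal P_D$.

For bounded symmetric $h$ there is a zero-mean polynomial $W_j(h)$ with $E\Delta^j_zW_j(h)=h$, whose expected differences of all other orders vanish. To construct it, start with the kernel $h/j!$ and cancel the lower orders one at a time. By (9) below, $W_j$ extends continuously to $\mathcal H_j$.

*1) State estimation.* At the nominal bias, estimate $S$ by $\Pi_DS$.

*2) Bias information fusion.* Suppose $|\xi|\le m$. Let $a_j=A_j^*\ell$, the sensitivity of $\varphi_j$ to the bias. Form

$$T=\sum_{j=1}^m\lambda^{1-j}W_j\big((\Gamma^{-1})^{\otimes j}a_j\big),\qquad 
\bar J=\sum_{j=1}^m\frac{\lambda^{2-j}}{j!}\int a_j\,\big[(\Gamma^{-1})^{\otimes j}a_j\big]^{T}d\nu^j.\tag{5}$$

If $\bar J$ is invertible, the updated bias estimate is $b+\bar J^{-1}T$. The information is summed over correlation orders, where [1] sums it over targets.

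*3) State update.* Replace $\Pi_DS$ by $\Pi_D(S-t^TL)$, where $t$ minimizes the norm of this expression. This removes the first-order sensitivity to an error in the nominal bias.

### B. Computational Complexity

With $n$ measurements, a polynomial of degree $D$ takes $O(n^D)$ kernel evaluations. No association hypotheses are formed. The kernels do not depend on the data, and we do not bound the cost of computing them.

## IV. PROOF OF NEAR-EQUIVALENCE BETWEEN PROPOSED AND OPTIMAL ESTIMATORS

### A. Lemmas and Theorems

For a square-integrable function $F$ of $X$, put $F_n=(\lambda^n/n!)^{1/2}E\Delta^n_{\xi_1,\dots,\xi_n}F$. Theorem 1.1 of [10] states that

$$\operatorname{Cov}(F,G)=\sum_{n\ge1}\langle F_n,G_n\rangle_{\mu^n}.\tag{6}$$

If $F$ depends only on $Y$, also put $u_j=(\lambda^j/j!)^{1/2}E\Delta^j_{z_1,\dots,z_j}F$. Restricting the integrals in (6) to false alarms, and then using (3), gives

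$$\sum_{j\ge1}\|u_j\|_{\nu^j}^2\le\operatorname{Var}F,\qquad \|u_j\|\le\kappa^{j/2}\|F\|.\tag{7}$$

Throughout this subsection, $D\ge1$ and

$$\varepsilon:=(D^3/\Lambda)^{1/2}\le\frac1{4\sqrt\kappa}.\tag{8}$$

*Lemma 1:* There are operators $M_{n,j}:\mathcal H_j\to L^2(\mu^n)$ such that, for every square-integrable $F(Y)$ and every $n\le D$,

$$F_n=\sum_{j\ge n}M_{n,j}u_j.$$

Moreover, $M_{n,n}$ is an isometry and $\|M_{n,n+r}\|\le\varepsilon^r$.

Proof: Adding a source adds each of its measurements, so

$$\Delta_\xi=\prod_{z\in\xi}(1+\Delta_z)-1=\sum_{i\ge1}\frac1{i!}A_i\Delta^i.$$

Multiply $n$ such identities and take expectations. This gives the expansion pointwise, with

$$M_{n,j}=\lambda^{(n-j)/2}\Big(\frac{j!}{n!}\Big)^{1/2}\sum_{\substack{i_1+\dots+i_n=j\\ i_1,\dots,i_n\ge1}}\frac{A_{i_1}}{i_1!}\otimes\dots\otimes\frac{A_{i_n}}{i_n!}.$$

The expansion has finitely many terms for each choice of sources. By (1), $\nu^j$-null sets affect only a $\mu^n$-null set of choices.

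The operator $M_{n,n}=A_1^{\otimes n}$ is an isometry by the definition of $\mathcal H_n$. Let $j=n+r$. By (1) and (3), each tensor product above has norm at most $\gamma^{r/2}\prod_a(i_a!)^{-1/2}$. There are $\binom{n+r-1}{r}\le n^r$ of them. The Cauchy–Schwarz inequality gives

$$\|M_{n,j}\|^2\le\Lambda^{-r}n^r\cdot\frac1{n!}\sum\frac{j!}{i_1!\cdots i_n!}.$$

The last factor counts the partitions of $n+r$ objects into $n$ blocks. This Stirling number is the sum of all monomials of degree $r$ in $1,\dots,n$, so it is at most $(1+\dots+n)^r\le n^{2r}$. This proves the norm bound. By (7) and (8), the series also converges in $L^2$. ∎

For $u=(u_1,\dots,u_D)$, let $Q(u)$ be the zero-mean polynomial with these coefficients. Its coefficients $Q(u)_n$ vanish for $n>D$. The triangular array $(M_{n,j})_{n\le j\le D}$ differs from its isometric diagonal by at most $\varepsilon/(1-\varepsilon)$ in norm. Hence

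$$\frac{\|u\|}{1+2\varepsilon}\le\|Q(u)\|\le\frac{\|u\|}{1-\varepsilon}.\tag{9}$$

Thus $Q$ extends to $\bigoplus_{j\le D}\mathcal H_j$, and its range is the zero-mean part of $\mathcal P_D$.

The next lemma is the main step. It shows that a statistic orthogonal to all polynomials of low degree hardly responds, on average, to the addition of one source.

*Lemma 2:* Let $F(Y)$ have norm one and be orthogonal to $\mathcal P_D$. Put $w_j=\kappa^{(D+1)/2}(3\varepsilon)^{D+1-j}$. Then $\|u_j\|\le w_j$ for all $j$, and $\|F_1\|\le\frac32w_1$.

Proof: For $j>D$, (7) and $3\varepsilon\le\kappa^{-1/2}$ give $\|u_j\|\le w_j$. Hence $K=\sup_j\|u_j\|/w_j$ is finite. By Lemma 1,

$$\|F_n\|\le Kw_n\sum_{r\ge0}3^{-r}=\tfrac32Kw_n\qquad(n\le D).\tag{10}$$

Fix $j\le D$. Orthogonality to $Q(\mathcal H_j)$ and (6) give $\sum_{n\le j}M_{n,j}^*F_n=0$. Expand $F_j$ by Lemma 1 and use $M_{j,j}^*M_{j,j}=I$. Then

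$$\begin{aligned}\|u_j\|&\le\sum_{r\ge1}\varepsilon^r\|u_{j+r}\|+\sum_{n<j}\varepsilon^{j-n}\|F_n\|\\
&\le Kw_j\Big(\frac12+\frac32\sum_{r\ge1}(3\varepsilon^2)^r\Big)\le\frac{11}{13}Kw_j,\end{aligned}$$

because $3\varepsilon^2\le3/16$. Therefore $K\le\max(1,11K/13)$, so $K\le1$. The bound on $F_1$ follows from (10). ∎

**Theorem 1:** Under (1), if $\Lambda\ge16\kappa D^3$, then every $S$ of the form (4) satisfies

$$E(S-\Pi_DS)^2-E(S-E[S|Y])^2\le\frac{9\kappa}4\Big(\frac{9\kappa D^3}{\Lambda}\Big)^{D}\operatorname{Var}S.\tag{11}$$

If $\Lambda\ge25\kappa$ and $D=\lfloor(\Lambda/25\kappa)^{1/3}\rfloor$, the right side is at most $\frac94\kappa e^{-D}\operatorname{Var}S$.

Proof: The left side is $\|R\|^2$, where $R=E[S|Y]-\Pi_DS$. If $R\ne0$, apply Lemma 2 to $F=R/\|R\|$. The only nonzero coefficient of $S$ in (6) is $S_1=\sqrt\lambda f$. Hence

$$\|R\|=\operatorname{Cov}(S,F)=\langle\sqrt\lambda f,F_1\rangle\le\tfrac32w_1\|S\|.$$

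Squaring gives (11). The last claim follows from $9/25<1/e$. ∎

**Theorem 2:** Under (1), suppose that $|\xi|\le m$ and $\Lambda\ge16\kappa m^3$. With $\varepsilon=(m^3/\Lambda)^{1/2}$,

$$(1-\varepsilon)^2\bar J\preceq J\preceq\big[(1+2\varepsilon)^2+21\kappa^{m+1}\varepsilon^2\big]\bar J.\tag{12}$$

Moreover, $\operatorname{Cov}(T,L)=\bar J$ and $\operatorname{Cov}T\preceq(1-\varepsilon)^{-2}\bar J$. Thus, if $\bar J$ is invertible, $b+\bar J^{-1}T$ meets the first-order unbiasedness conditions at $b$. For fixed $\kappa$ and $m$, its covariance is within a factor $1+O(\Lambda^{-1/2})$ of the CRLB.

Proof: Fix a direction $v$, and take $S=v^TL$, $f=v^T\ell$ and $D=m$. Put

$$y_j=\sqrt\lambda\,M_{1,j}^*f=\lambda^{1-j/2}(j!)^{-1/2}(\Gamma^{-1})^{\otimes j}v^Ta_j.$$

Then $y_j=0$ for $j>m$, $\|y\|^2=v^T\bar Jv$ and $Q(y)=v^TT$. By Lemma 1, $\operatorname{Cov}(S,F)=\sum_j\langle y_j,u_j\rangle$ for every square-integrable $F(Y)$. Together with (9), this proves the claims on $T$ and gives

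$$(1-\varepsilon)\|y\|\le\|\Pi_mS\|=\sup_u\frac{\langle y,u\rangle}{\|Q(u)\|}\le(1+2\varepsilon)\|y\|.$$

With $R$ as in the previous proof, Lemma 2 gives

$$\|R\|^2\le\|y\|^2\sum_{j\le m}w_j^2\le\frac{9\kappa^{m+1}\varepsilon^2}{1-9/16}\|y\|^2\le21\kappa^{m+1}\varepsilon^2\|y\|^2.$$

Finally, $v^TJv=\|\Pi_mS\|^2+\|R\|^2$. ∎

### B. Discussions

The bounds also cover the joint problem. Consider estimators of $S$ that are uncorrelated with $L$ and lie in a closed subspace with projection $\Pi$. Their least mean square error is $\operatorname{Var}S-\min_t\|\Pi(S-t^TL)\|^2$. Hence step 3 loses, against the best such function of $Y$, at most the right side of (11) for the statistic $S-t^TL$.

The constants need not grow with the area or the number of scans. Suppose that:

- each of $m$ sensors detects a target at most once per scan;
- the measurements are independent given the trajectory, with densities at most $\phi$;
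- false alarms have density at least $\beta$ under $\nu$;
- targets with a given first scan and lifetime $n$ contribute a density at most $Cp_S^{\,n}$ to each sensor and scan under $\mu$, where $p_S<1$.

At most $n$ first scans are compatible with a given tuple. As in (2), the targets therefore contribute at most

$$j!\,C\phi^{j-1}\beta^{-j}\sum_{n\ge1}n\binom{mn}jp_S^{\,n}\,\|g\|^2_{\nu^j}$$

to $\|A_jg\|_\mu^2$. Choose $t>0$ with $(1+t)^mp_S<1$ and use $\binom{mn}j\le t^{-j}(1+t)^{mn}$. This gives (1) with $\kappa$ and $\gamma$ depending only on $m,\phi,\beta,C$ and $p_S$.

## V. REGISTRATION OF MULTISTATIC SYSTEMS

Theorem 2 is local in the bias. We now consider acquisition from one scan, when the biases may be many times larger than the noise.

### A. Model and Result

There are $m$ sensors, each measuring a vector in $\mathbb R^k$. Any $d$ of them determine the target state $x\in\mathbb R^{kd}$, where $2\le d<m$. Bistatic range in $d$-dimensional space has $k=1$. Bistatic range and velocity, as in [1], has $k=2$.

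The targets are Poisson with intensity $N\rho$, where $\rho$ is a smooth probability density with compact support in an open set $\Omega$. Independently with probability $p>0$, sensor $i$ reports

$$z_i=r_i(x)+b_i+\sigma e_i,\qquad e_i\sim\mathcal N(0,I).$$

The report is kept if it lies in a bounded open window containing $r_i(\operatorname{supp}\rho)$. False alarms are uniform on each window, with intensity $\beta N$ for a fixed $\beta>0$. Only $b$ is unknown, and $|b|\le b_0$ for a sufficiently small constant $b_0$ independent of $\sigma$ and $N$.

The map $r=(r_1,\dots,r_m)$ is smooth and satisfies two conditions.

- **(G1)** Any $d$ of the maps $r_i$ form a diffeomorphism of $\Omega$ onto its image.
- **(G2)** For each $v\ne0$, the set of $x$ at which $v$ is tangent to the surface $r(\Omega)$ has measure zero.

For bistatic ranges, (G1) holds near any point where every $d$ of the gradients are independent. Condition (G2) expresses observability. For analytic $r$ on a connected $\Omega$, it only requires that no bias direction be tangent everywhere.

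Let $\theta=\sigma^k$, so that each sensor has on the order of $1/\theta$ accuracy cells. Put

$$N=\theta^{-\alpha},\quad \alpha_1=\frac{m-d}{m-1},\quad\alpha_2=\frac{m-d}{m-2},\quad \zeta=N^{-1/2}+\big(N^{m-2}\theta^{m-d}\big)^{1/2}.$$

Note that $\alpha_1<\alpha_2\le1$. Let $\mathcal E$ be the infimum of all $t$ for which some estimator has $P_b(|\hat b-b|\le t)\ge3/4$ whenever $|b|\le b_0$. Below, $c$ and $C$ denote positive constants independent of $\sigma$.

**Theorem 3:** Under this model, fix $\alpha>0$ and let $\sigma\to0$.

(a) For $\alpha\ne\alpha_2$, every $\delta>0$ and all small $\sigma$, we have $c\,\mathcal E_*\le\mathcal E\le\sigma^{-\delta}\mathcal E_*$, where

$$\mathcal E_*=\begin{cases}\min(\sigma\zeta,\;N^{-1/2}),&\alpha<\alpha_2,\\ N^{-1/2},&\alpha>\alpha_2.\end{cases}\tag{13}$$

The upper bound is attained without association.

(b) Call an $m$-tuple true if its measurements come from one target. If $\alpha<\alpha_1$, the true tuples can be listed with $o(N)$ errors and omissions, with probability tending to one. If $\alpha>\alpha_1$, every list of expected size $O(N)$ contains $o(N)$ true tuples in expectation, even when $b$ is known.

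Table I shows the result for range measurements with the dimensions simulated in [1]. In the second row, almost every range cell is empty, yet association is impossible.

TABLE I. Five range-only sensors in the plane, $N=\sigma^{-\alpha}$

| Number of targets | Association | Order of $\mathcal E_*$ |
|---|---|---|
| $0<\alpha<3/4$ | possible | $\sigma^{1+\alpha/2}$, falling to $\sigma^{11/8}$ |
| $3/4<\alpha<1$ | impossible | $\sigma^{(5-3\alpha)/2}$, rising to $\sigma$ |
| $\alpha>1$ | impossible | $\sigma^{\alpha/2}$, starting from $\sigma^{1/2}$ |

For a set $I$ of $j$ sensors, let $\pi_I$ be the density of $(r_i(x)+\sigma e_i)_{i\in I}$. By (G1), $\pi_I$ and each of its derivatives are bounded uniformly in $\sigma$ when $j\le d$. When $j>d$, bounding $j-d$ Gaussian factors gives

$$\pi_I\le C\theta^{d-j}.\tag{14}$$

### B. Lower Bound

*Lemma 3:* Consider two source measures $\mu,\mu'$ with the same false alarms, with $|\xi|\le m$, and with tuple densities $\varphi_j,\varphi_j'$. The total variation distance between the laws of $Y$ satisfies

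$$\mathrm{TV}^2\le\frac14\sum_{j=1}^m\frac{\lambda^{2-j}}{j!}\|\varphi_j'-\varphi_j\|^2_{\nu^j}.$$

Proof: Let $F(Y)$ be an indicator and $\mu_t=(1-t)\mu+t\mu'$. The perturbation formula for finite Poisson processes [14, Ch. 19] is the first equality in

$$\frac d{dt}E_tF=\lambda\int E_t\Delta_\xi F\,d(\mu'-\mu)=\sum_j\frac\lambda{j!}\langle\varphi_j'-\varphi_j,E_t\Delta^j_zF\rangle_{\nu^j}.$$

Apply the Cauchy–Schwarz inequality, the first bound in (7) and $\operatorname{Var}_tF\le1/4$. Then integrate over $t$. ∎

Compare the biases $0$ and $v$. For $j\le d$, the squared $L^2$ distance on the windows between $\pi_I$ and its translate is at most $C|v|^2$. For $j>d$, it is at most $4\sup\pi_I$ times their squared Hellinger distance. The latter is at most $C\min(1,|v|^2/\sigma^2)$, as for a Gaussian shift. Lemma 3 with $\lambda=N$ gives

$$\mathrm{TV}^2\le CN|v|^2+C\min\Big(1,\frac{|v|^2}{\sigma^2}\Big)\sum_{j=d+1}^mN^{2-j}\theta^{d-j}.\tag{15}$$

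Take $|v|=c_1\mathcal E_*$ with $c_1$ small. The first term is at most $Cc_1^2$. There are three cases.

- If $\alpha>\alpha_2$, the sum tends to zero, because $(j-d)/(j-2)\le\alpha_2$.
- If $\alpha_1\le\alpha<\alpha_2$, then $N\theta\le1$. The term $j=m$ is the largest and is at most $4\zeta^{-2}$, so $\mathrm{TV}^2\le Cc_1^2$.
- If $\alpha<\alpha_1$, reveal all states and origins. The relative entropy is at most $N|v|^2/2\sigma^2\le2c_1^2$, and Pinsker's inequality applies.

In each case $\mathrm{TV}<1/2$. No estimator can then have error less than $|v|/2$ with probability $3/4$ under both biases. This proves the lower bound in (a).

### C. An Estimator Attaining the Bound

The rate $N^{-1/2}$ is attained by averaging. The sum of the measurements of sensor $i$, divided by $N$, has variance $O(1/N)$. Its mean is $pb_i$ plus a known constant, up to an error $O(e^{-c/\sigma^2})$ from the window. It remains to attain $\sigma\zeta$ when $\alpha<\alpha_2$.

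*1) Kernel.* Fix $x_0$ with $\rho(x_0)>0$. By (G1), no nonzero vector supported on one sensor is tangent at $x_0$. Hence there is a unit normal vector $n=(n_1,\dots,n_m)$ with every $n_i\ne0$. Regard $n_i$ as a vector of $\mathbb R^{km}$ supported on sensor $i$.

Let $\Omega_0\subset\{\rho>0\}$ be a small ball about $x_0$, and let $h_0$ be the indicator of the $\sigma$-neighborhood of $r(\Omega_0)$. With $q=2km$ and a large constant $A$, define

$$h=\nabla_1^q\cdots\nabla_m^qh_0,\qquad(\nabla_i\psi)(z)=\psi(z)-\psi(z+A\sigma n_i).$$

The kernel $h$ is bounded and supported within $C\sigma$ of the surface. The differences cancel the smooth background of ghosts. Put

$$F(u)=\frac1N\sum_zh(z-u),\qquad g(v)=p^m\,Eh\big(r(x)+v+\sigma e\big),\tag{16}$$

where $z$ runs over all tuples with one measurement from each sensor. Because $e$ is Gaussian, $g$ is $C/\sigma$-Lipschitz.

*2) Separation.* We first show that $g(0)\ge c_0>0$. The unshifted term of $h$ has expectation at least $\rho(\Omega_0)P(|e|\le1)$. Every other term has a shift $A\sigma a$ with $n^Ta\ge c$ and $|a|\le C$. If it is nonzero and $|e|\le\sqrt A$, then

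$$|r(x)-r(x')+A\sigma a|\le(1+\sqrt A)\sigma$$

for some $x'\in\Omega_0$. This forces $|x-x'|\le CA\sigma$, with $C$ independent of $A$. Since $n$ is normal at $x_0$, we get $|n^T(r(x)-r(x'))|\le cA\sigma/2$ when $\Omega_0$ and $\sigma$ are small. This is a contradiction for large $A$. The shifted terms therefore contribute at most $2^{qm}P(|e|>\sqrt A)$. Choosing $\Omega_0$ first and then $A$ proves the claim.

Next, for a large constant $B$ and small $b_0$,

$$|g(v)|\le c_0/2\qquad\text{whenever } B\sigma\le|v|\le2b_0.\tag{17}$$

Indeed, suppose that $|e|\le\sqrt B$ and $h(r(x)+v+\sigma e)\ne0$. Then $r(x)+v$ is within $(C+\sqrt B)\sigma$ of a point $r(x')$ with $|x'-x|\le C|v|$. By Taylor's theorem, $v/|v|$ is within $C(B^{-1/2}+b_0)$ of the tangent space at $x$. By (G2) and compactness of the unit sphere, the probability of this event tends to zero uniformly in $v$ as $B\to\infty$ and $b_0\to0$. So does $P(|e|>\sqrt B)$, which proves (17).

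It follows that, for $0<|t|\le2b_0$,

$$\max_{|v|\le B\sigma}|g(v+t)-g(v)|\ge c\min(1,|t|/\sigma).\tag{18}$$

If $|t|\ge B\sigma$, take $v=0$. Otherwise, telescope along $0,t,2t,\dots,\lceil B\sigma/|t|\rceil t$ and use (17).

*3) Estimate.* Take a grid of mesh $\sigma/N$ in the ball of radius $2b_0$. Let $\hat b$ minimize $\max_u|F(u)-g(\hat b-u)|$, where $u$ ranges over the grid and $\hat b$ over grid points of norm at most $b_0$. For fixed $m$ and $k$, this takes polynomially many evaluations of $h$ and $g$.

The Appendix proves that, for every $s\ge2$ and uniformly in $u$ and $b$,

$$\|F(u)-g(b-u)\|_{L^s}\le C_sN^{m/s}\zeta.\tag{19}$$

The grid has polynomial size in $1/\sigma$. For large $s$, Markov's inequality and a union bound give $\max_u|F(u)-g(b-u)|\le\sigma^{-\delta/2}\zeta$ with probability tending to one. Rounding to the grid changes $g$ by $O(1/N)$. By (18),

$$c\min(1,|\hat b-b|/\sigma)\le2\sigma^{-\delta/2}\zeta+C/N.$$

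Since $0<\alpha<\alpha_2$, $\zeta$ is bounded by a positive power of $\sigma$. For small $\delta$ the right side tends to zero, and so $|\hat b-b|\le\sigma^{1-\delta}\zeta$. This completes the proof of (a).

### D. The Association Threshold

Let $\mathcal L(Y)$ be any list of $m$-tuples. Write $Y+z$ for the data with the tuple $z$ added, and put $V=\int P(z\in\mathcal L(Y+z))\,dz$. By the Mecke formula [14] and (14), the expected number of true tuples in the list is at most $CN\theta^{d-m}V$. The expected number of listed tuples made only of false alarms is $(\beta N)^mV\le E|\mathcal L|$. Hence

$$E\,\#\{\text{true tuples in }\mathcal L\}\le CN^{1-m}\theta^{d-m}E|\mathcal L|,$$

and the coefficient tends to zero when $\alpha>\alpha_1$.

If $\alpha<\alpha_1$, then $|\hat b-b|\le\sigma$ with probability tending to one. List all tuples within $\sigma\log(1/\sigma)$ of $r(\operatorname{supp}\rho)+\hat b$. This omits $o(N)$ true tuples. Apply the volume bound (22) of the Appendix with twice this radius, centered at the true bias. Up to logarithmic factors, the expected number of tuples there with two or more sources is $O(N^2\theta+N^m\theta^{m-d})$. This is smaller than $N$ by a power of $\sigma$. Theorem 3 is proved. ∎

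Finally, we compare (13) with the CRLB. By (2) and (14), condition (1) holds with bounded $\kappa$ and $\Lambda=cN\theta^{\alpha_1}$. Thus Theorems 1 and 2 apply throughout $\alpha>\alpha_1$, for small $\sigma$. Letting $t\to0$ in (18) and using $\|h\|_2^2\le C\theta^{m-d}$ shows that the last term of $\bar J$ is at least $cN^{2-m}\theta^{d-m}\sigma^{-2}I$. For $k=1$ and $\alpha$ slightly above $\alpha_2$, the CRLB therefore allows an error near $\sigma$. The minimax error is $N^{-1/2}$, which is polynomially larger.

## VI. CONCLUSIONS

In the Poisson multistatic model, registration remains possible after association has become impossible. Its accuracy first improves with the number of targets and then deteriorates. Beyond a second threshold, no estimator improves on the order of the error given by averaging. In general models dominated by ghosts, polynomial statistics reproduce the Bayes estimates of sums over targets to all orders. With boundedly many measurements per target, they also nearly attain the CRLB locally.

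The results require false alarms and known intensities. Theorem 3 concerns one scan, leaves a factor $\sigma^{-\delta}$ undetermined, and does not describe the transitions at the critical exponents themselves. Acquisition over many scans with process noise remains open.

## APPENDIX. PROOF OF (19)

*1) A moment inequality.* Let $I_n$ denote the multiple integral with respect to the compensated process of sources, whose intensity $N\mu$ has mass $O(N)$. For $s\ge2$,

$$\|I_n(\psi)\|_{L^s}\le C_{n,s}N^{n/s}\max_{\mathcal R}\ \sup_{\xi_{\mathcal R}}\|\psi(\xi_{\mathcal R},\cdot)\|_2.\tag{20}$$

Here $\mathcal R$ ranges over all subsets of the arguments, and the $L^2$ norm is taken in the remaining ones. This is a Poisson form of an inequality in [15].

To derive it, we use the following bound for a predictable Hilbert-valued integrand $H$ and a compensated Poisson measure $\tilde X$ [16]:

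$$E\Big\|\int H\,d\tilde X\Big\|^s\le C_sE\Big(\int\|H\|^2\Big)^{s/2}+C_sE\int\|H\|^s.$$

The integrals on the right are against the intensity. Symmetrize $\psi$ and give the sources independent uniform time marks. Then $I_n(\psi)$ is the integral of $nI_{n-1}(\psi(\xi,\cdot))$, where the inner integral uses only earlier sources. The first term on the right is a moment of an integral of order $n-1$ with values in an $L^2$ space. Induction on $n$, for Hilbert-valued kernels, gives

$$E|I_n(\psi)|^s\le C\sum_{\mathcal R}\int\|\psi(\xi_{\mathcal R},\cdot)\|_2^s\,d(N\mu)^{\mathcal R},$$

and (20) follows.

*2) Decomposition.* Each tuple in (16) partitions the sensors into blocks with a common source. For a partition $\mathcal Q$, let $\psi_{\mathcal Q}$ be $h(z-u)$ as a function of one source per block. It is zero if a required measurement is absent. The chaos expansion of Poisson $U$-statistics [14, Ch. 12] gives

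$$NF(u)=\sum_{\mathcal Q}\sum_{\mathcal S\subseteq\mathcal Q}I_{|\mathcal S|}(\psi_{\mathcal Q,\mathcal S}),\tag{21}$$

where $\psi_{\mathcal Q,\mathcal S}$ is obtained by integrating the blocks outside $\mathcal S$ against $N\mu$.

*3) Volume bound.* Fix the sources of the blocks in $\mathcal R\subseteq\mathcal Q$, and let these blocks cover $j$ sensors. By (G1), the corresponding section of the $C\sigma$-neighborhood of the surface is covered by $C\theta^{-(d-j)_+}$ balls of radius $\sigma$. The sources whose measurements in a block $G$ lie in a given ball have intensity at most $CN\theta^{\min(|G|,d)}$. The remaining sources that complete a tuple in the neighborhood therefore have measure at most

$$V_{\mathcal R}=C\theta^{-(d-j)_+}\prod_{G\in\mathcal Q\setminus\mathcal R}N\theta^{\min(|G|,d)}.\tag{22}$$

Each factor of the product is at most $N\theta\le1$. If a block outside $\mathcal R$ has size at least $d$, then $V_{\mathcal R}\le CN$, and $V_{\mathcal R}\le C$ when $\mathcal R\ne\emptyset$. Otherwise the product is at most $(N\theta)^{m-j}$, so $V_{\mathcal R}\le C(1+N^m\theta^{m-d})$. In all cases $V_{\mathcal R}\le CN^2\zeta^2$.

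*4) The terms of (21).* There are three kinds.

- Some integrated block has size at most $d$. Its measurement density is smooth on the windows, including the constant contribution of false alarms. For small $b_0$ the kernel is supported well inside the windows. Moving one operator $\nabla_i^q$ onto this density gives $|\psi_{\mathcal Q,\mathcal S}|\le CN^m\sigma^q$. By (20), the term has $L^s$ norm at most $CN^{2m}\sigma^q\le C$.
- The set $\mathcal S$ is nonempty, and every integrated block has size greater than $d$. Then $|\psi_{\mathcal Q,\mathcal S}|\le C$, by step 3 or because $h$ is bounded. Each squared norm in (20) is thus at most $CV_{\mathcal R}$. The term has $L^s$ norm at most $CN^{m/s}N\zeta$.
- The set $\mathcal S$ is empty, and every block has size greater than $d$. The partition with one block gives exactly $Ng(b-u)$. By (22), any other gives at most $CN^2\theta^d\le C$, since $d\ge2$.

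Summing the finitely many terms and dividing by $N$ proves (19). ∎
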